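\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem,algorithm,algpseudocode,bm}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\V}{\bm{V}}
\newcommand{\gb}{\bm{g}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\TOWER}{\textup{\textsf{TOWER}}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Termination of Polynomial Loops with Equality Guards over the Real and Complex Numbers is TOWER-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a while loop whose body is a single polynomial map and whose guard is a system of polynomial equations, all with rational coefficients. The inputs on which it runs forever form an algebraic variety, the invariant set. This variety is the basis of algorithms for termination and for invariant generation. We determine the complexity of the basic questions about it.

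Deciding whether the loop terminates on all complex inputs, or on all real inputs, is \TOWER-complete, already for quadratic updates and linear guards. Deciding whether a polynomial vanishes on the complex invariant set is \TOWER-complete even when the update is a polynomial automorphism. Hence no algorithm for these problems runs in elementary time. For the upper bounds, we prove that the chain of ideals generated by the iterates of any polynomial map in $n$ variables stabilizes within a tower of $n+2$ exponentials, without taking radicals. The lower bounds use irrational algebraic inputs and do not apply to loops with a fixed rational initial value.
\end{abstract}

\maketitle

\section{Introduction}

Two questions are asked of every loop in program verification: whether it stops, and which equations its variables satisfy along the way. We study them for loops of the form

\begin{center}
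\fbox{\begin{minipage}{0.7\linewidth}
\begin{algorithmic}
\State $x \gets a$
\While{$g_1(x)=\cdots=g_k(x)=0$}
\State $x \gets F(x)$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}

\noindent where $x=(x_1,\dots,x_n)$, the \emph{update} $F$ is a polynomial map, and the \emph{guard} $\gb=(g_1,\dots,g_k)$ is a sequence of polynomials. Bayarmagnai, Mohammadi and Pr\'ebet~\cite{BMP24} reduce both termination and the generation of invariants of bounded degree to the computation of one variety.

\begin{definition}\label{def:main}
The \emph{invariant set} of the loop is
\[
S(F,\gb)=\{a\in\CC^n \mid \gb(F^t(a))=0 \text{ for all } t\in\NN\}.
\]
For $m\in\NN$, let $I_m$ be the ideal generated by the $g_j\circ F^t$ with $t\le m$. We call $I_\infty=\bigcup_m I_m$ the \emph{stable ideal}. Its zero set $\V(I_\infty)$ is $S(F,\gb)$.
\end{definition}

The algorithm \textsf{InvariantSet} of~\cite{BMP24} increases $m$ until $I_m$ and $I_{m+1}$ have the same radical. The earlier method of M\"uller-Olm and Seidl~\cite{MOS04} waits until the ideals themselves agree. Both stop because the polynomial ring is Noetherian. The general bounds on the number of rounds quoted in~\cite{BMP24,BMP24b} are of Ackermannian growth, whereas the experiments reported there often finish within seconds. This raises the question of how hard the underlying problems are, whichever algorithm is used.

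We need some terminology. Put $\exp_0(y)=y$, $\exp_{h+1}(y)=2^{\exp_h(y)}$ and $\tow(h)=\exp_h(1)$. An algorithm is \emph{elementary} if it runs in time $\exp_h(\ell)$ on inputs of length $\ell$, for some fixed $h$. The class \TOWER{} consists of the problems decidable in time $\tow(p(\ell))$ for an elementary function $p$. Completeness refers to elementary reductions, and a \TOWER-complete problem has no elementary algorithm~\cite{Sch16}. In all decision problems the coefficients are rational.

\smallskip
\noindent\textbf{Our contributions.}
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Termination on all complex inputs and termination on all real inputs are \TOWER-complete. Both remain so for quadratic updates and linear guards (Theorem~\ref{thm:termination}).

\item Deciding whether a polynomial vanishes on $S(F,\gb)$ is \TOWER-complete. It remains so when $F$ is a polynomial automorphism and the guard is linear (Theorem~\ref{thm:invertible}).

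\item Over any field, if $F$ and $\gb$ have degree at most $D\ge2$, then $I_m=I_\infty$ for some $m\le\exp_{n+2}(3n+D)$ (Theorem~\ref{thm:chain}). The map is arbitrary and no radicals are taken.

\item We deduce non-elementary lower bounds for two further tasks: describing the linear invariants of a loop by a polynomial matrix valid for all complex initial values (Corollary~\ref{cor:truncated}), and testing the consistency of algebraic difference equations (Corollary~\ref{cor:difference}).
\end{enumerate}

The obstacle to a lower bound is that a polynomial update cannot branch, since no polynomial is the indicator function of a point. On the group of $M$th roots of unity, however, the indicator function of $1$ is a polynomial that can be evaluated in about $\log M$ steps. A periodic signal can schedule this evaluation, and the outcome is a signal of exponentially longer period. The roots of unity come from the input, and the guard stops the loop when they are wrong.

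\smallskip
\noindent\textbf{Related works.}
Termination with equality guards is decidable by a Noetherian argument; see~\cite{LXZZ14,BMP24}. Novikov and Yakovenko~\cite{NY99} bound the length of chains generated by polynomial dynamics. Their bounds are primitive recursive for maps that preserve dimension. Section~\ref{sec:upper} follows their plan of treating colon ideals one dimension at a time. To handle maps that collapse dimensions, we contract the chain along an iterate of $F$.

Ovchinnikov, Pogudin and Scanlon~\cite{OPS20} prove a tower-type bound for the consistency of difference equations. It already yields the upper bound in (1) for complex inputs, although it does not compute $S(F,\gb)$ or $I_\infty$. Our pigeonhole argument on irreducible components is akin to theirs.

Benedikt, Duff, Sharad and Worrell~\cite{BDSW17} show that zeroness is Ackermann-complete for polynomial automata, and primitive recursive for invertible ones. Their lower bound uses a choice among several updates. For a single update and a given rational initial value, zeroness is \textsf{PSPACE}-hard~\cite{CDMP23}, and computing the whole invariant ideal is as hard as the Skolem problem~\cite{MMK24}.

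Bell~\cite{Bel26}, extending a construction of Lee and Nam, proves that it is undecidable whether the orbit of one variety meets another. We borrow from that construction the use of a running product $m(m-1)(m-2)\cdots$ to force an input $m$ to be an integer. Building each counter from an exponentially smaller one is the classical route to non-elementary lower bounds~\cite{Sto74}.

\section{Computing stable ideals}\label{sec:upper}

In this section $K$ is a field, $R=K[x_1,\dots,x_n]$ with $n\ge1$, and $F$ and $\gb$ have degree at most $D\ge2$. Equality of ideals is unaffected by field extension, so we assume that $K$ is algebraically closed.

Let $\sigma\colon R\to R$ be the map $f\mapsto f\circ F$, and write $\sigma^{-m}(J)$ for the preimage of an ideal $J$ under $\sigma^m$. For ideals $J\subseteq J'$, the module $J'/J$ has annihilator $(J:J')$ and support $\V(J:J')$. Its dimension is that of its support, with $\dim\emptyset=-1$.

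We start with a bound on the number of large steps in a chain.

\begin{lemma}\label{lem:length}
Let $J\subseteq J'$ be ideals with $\dim J'/J\le\rho$, where $\rho\ge0$. Suppose that $J$ has a Gr\"obner basis of degree at most $B$ for a graded monomial order. Then:
\begin{itemize}
\item[$(a)$] In any ascending chain of ideals between $J$ and $J'$, at most $(B+1)^n$ successive quotients have dimension $\rho$.
\item[$(b)$] The support of $J'/J$ has at most $(B+1)^n$ irreducible components of dimension $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Let $J\subseteq H\subseteq H'\subseteq J'$. The Hilbert function of $H'/H$ for the degree filtration counts the monomials of degree at most $t$ in $\ini(H')\setminus\ini(H)$. For large $t$ it is a polynomial of degree $\dim H'/H$. Write its coefficient of $t^\rho$ as $e(H'/H)/\rho!$. Then $e$ is a nonnegative integer, is additive along chains, and is positive exactly in dimension $\rho$. It suffices to show that $e(J'/J)\le(B+1)^n$.

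Sort the monomials $x^\alpha$ into $(B+1)^n$ classes according to the vector $(\min(\alpha_i,B))_i$. Membership in $\ini(J)$ depends only on the class. Suppose that a class has $r$ entries equal to $B$ and contains a monomial of $\ini(J')\setminus\ini(J)$. All multiples of this monomial by the corresponding $r$ variables lie in $\ini(J')\setminus\ini(J)$ as well, so $r\le\rho$. The class therefore contains at most $\binom{t+\rho}{\rho}$ monomials of degree at most $t$. Summing over the classes gives the bound.

$(b)$ Take a filtration of $J'/J$ with quotients of the form $R/\mathfrak p$, where $\mathfrak p$ is prime. Every minimal prime of the support occurs among these, so $(a)$ applies.
\end{proof}

We attach three families of varieties to the chain $(I_m)$:
\[
W_m=\V(I_m:I_{m+1}),\quad Z_m=\V(I_m:I_\infty),\quad Y_m=\overline{F^m(Z_m)}.
\]
The bar denotes Zariski closure. Note that $I_m=I_\infty$ if and only if $Y_m$ is empty.

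\begin{lemma}\label{lem:support}
The following hold for every $m\in\NN$.
\begin{itemize}
\item[$(a)$] $Z_m=\bigcup_{j\ge m}W_j$ and $F(W_{m+1})\subseteq W_m$.
\item[$(b)$] For $m\le j<j'\le\infty$, the module $\sigma^{-m}(I_{j'})/\sigma^{-m}(I_j)$ has support $\overline{F^m(\V(I_j:I_{j'}))}$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The module $I_\infty/I_m$ has a finite filtration with quotients $I_{j+1}/I_j$, which gives the equality. If $r\in(I_m:I_{m+1})$, then $r\,\sigma^{m+1}(g_i)\in I_m$ for all $i$. Applying $\sigma$ shows that $\sigma(r)\in(I_{m+1}:I_{m+2})$. Thus $r$ vanishes on $F(W_{m+1})$.

$(b)$ We claim that the annihilator of the module is $\sigma^{-m}(I_j:I_{j'})$. This ideal annihilates the module because $\sigma^m$ is a ring homomorphism. Conversely, let $r$ annihilate it. For each integer $t$ with $j<t\le j'$ we have $\sigma^{t-m}(g_i)\in\sigma^{-m}(I_{j'})$, and hence $\sigma^m(r)\,\sigma^t(g_i)\in I_j$. So $\sigma^m(r)\in(I_j:I_{j'})$, as claimed. Finally, the Nullstellensatz gives $\V(\sigma^{-m}(H))=\overline{F^m(\V(H))}$ for every ideal $H$.
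\end{proof}

The next statement lowers the dimension of $Y_m$ at the price of one exponential.

\begin{proposition}\label{prop:drop}
Let $\rho\ge0$ and $E=D^{8^n(m+1)}$. If $\dim Y_m\le\rho$, then $\dim Y_{m+E}<\rho$.
\end{proposition}

\begin{proof}
Put $J_j=\sigma^{-m}(I_j)$ for $m\le j\le\infty$. By Lemma~\ref{lem:support}$(b)$, the support of $J_\infty/J_m$ is $Y_m$ and that of $J_{j+1}/J_j$ is $\overline{F^m(W_j)}$.

The ideal $J_m$ is obtained by eliminating $x$ from $I_m+\langle y-F^m(x)\rangle$. The latter is an ideal in $2n$ variables generated in degree at most $\Delta=D^{m+1}$. By Dub\'e's theorem~\cite{Dub90}, for every monomial order it has a Gr\"obner basis of degree at most
\[
2(\Delta^2/2+\Delta)^{2^{2n-1}}\le 2\Delta^{4^n}=:B.
\]
Using an elimination order that is graded on $y$, we get a Gr\"obner basis of $J_m$ of degree at most $B$ for a graded order. Moreover $(B+1)^n\le\Delta^{n(4^n+2)}\le E$. By Lemma~\ref{lem:length}, $Y_m$ has at most $E$ components of dimension $\rho$, and there is an index $j_0$ with $m\le j_0\le m+E$ and
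\begin{equation}\label{eq:small}
\dim\overline{F^m(W_{j_0})}<\rho.
\end{equation}

Let $j\ge m+E$, let $U$ be an irreducible component of $W_j$, and set $U_i=\overline{F^{m+i}(U)}$. By Lemma~\ref{lem:support}$(a)$ it is enough to prove that $\dim U_E<\rho$. The same lemma gives
\begin{equation}\label{eq:inside}
U_i\subseteq\overline{F^m(W_{j-i})}\subseteq Y_m\qquad(0\le i\le j-m).
\end{equation}
The $U_i$ are irreducible and $U_{i+1}=\overline{F(U_i)}$, so their dimensions do not increase.

Suppose that $\dim U_E\ge\rho$. Then $U_0,\dots,U_E$ are components of $Y_m$ of dimension $\rho$, so two of them coincide. The sequence $(U_i)$ is then eventually periodic, and all its terms have dimension $\rho$. But $\dim U_{j-j_0}<\rho$ by \eqref{eq:small} and \eqref{eq:inside}, a contradiction.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $F$ and $\gb$ have degree at most $D\ge2$ in $n$ variables over a field. Then $I_m=I_\infty$ for some $m\le\exp_{n+2}(3n+D)$.
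\end{theorem}

\begin{proof}
Let $b=D^{8^n}$, $N_0=0$ and $N_{i+1}=N_i+b^{N_i+1}$. By induction, Proposition~\ref{prop:drop} gives $\dim Y_{N_i}\le n-i$ for $0\le i\le n+1$. Hence $I_{N_{n+1}}=I_\infty$.

Put $y_i=3(N_i+1)\log_2b$. As $b\ge256$, we have $6\log_2b\le b$, so
\[
y_{i+1}\le 6\,b^{N_i+1}\log_2b\le b^{N_i+2}\le2^{y_i}.
\]
Since $y_0\le2^{3n+D}$, we obtain $N_{n+1}\le y_{n+1}\le\exp_{n+2}(3n+D)$.
\end{proof}

This bounds the cost of the ideal-based fixed-point computation, which we recall as Algorithm~\ref{alg:stable}.

\begin{algorithm}
\caption{\textsf{StableIdeal}}\label{alg:stable}
\begin{algorithmic}[1]
\Require A guard $\gb$ and an update $F$ over $\QQ$.
\Ensure Generators of $I_\infty$.
\State $G\gets\gb$; \quad $\bm f\gets\gb\circ F$;
\While{some entry of $\bm f$ is not in $\langle G\rangle$}
\State $G\gets G\cup\bm f$; \quad $\bm f\gets\bm f\circ F$;
\EndWhile
\State \Return $G$;
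\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:time}
On inputs of length $\ell$, Algorithm~\ref{alg:stable} computes generators of $I_\infty$ in time $\tow(O(\ell))$.
\end{corollary}

\begin{proof}
The algorithm stops at the first $m$ with $I_m=I_{m+1}$. Then $\sigma(I_m)\subseteq I_m$, so $I_m=I_\infty$. Composition and ideal membership are elementary, so the cost of the first $m$ rounds is elementary in $m+\ell$. Now apply Theorem~\ref{thm:chain}.
\end{proof}

\section{Generating long periods}\label{sec:clocks}

From now on, variables take complex values. A \emph{run} of a loop is an infinite sequence of states $x(0),x(1),\dots$ with $x(t+1)=F(x(t))$ and $\gb(x(t))=0$ for all $t$. The initial states of the runs form the invariant set. All assignments in an update are simultaneous.

\subsection{The general case}

\begin{definition}
A loop with a distinguished variable $\tau$ is a \emph{clock of period $L$} if it has a run, and every run has the following property. There is a $t_0$ such that, for all $t\ge t_0$, we have $\tau(t)=1$ if $t\equiv t_0\pmod L$ and $\tau(t)=0$ otherwise. The times $t_0,t_0+L,\dots$ are the \emph{ticks}.
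\end{definition}

For instance, the update $\tau\gets1-\tau$ with guard $\tau(\tau-1)=0$ is a clock of period $2$. Discarding an initial segment of a run shows that every clock has a run with $t_0=0$.

\begin{proposition}\label{prop:clock}
Consider a clock of period $L\ge2$ with distinguished variable $\tau$. Add six variables with the updates
\begin{align*}
\zeta&\gets\zeta, & z&\gets\tau\zeta+(1-\tau)z^2,\\
y&\gets\tau\zeta^2y+(1-\tau)y, & u&\gets\tau\zeta^2y+(1-\tau)u^2,\\
\tau'&\gets\tau v, & v&\gets\tau+(1-\tau)v(1+u)/2,
\end{align*}
and add the guard equations $\tau(z+1)=\tau(u-1)=0$. The result is a clock of period $L\,2^{L-1}$ with distinguished variable $\tau'$.
\end{proposition}

\begin{proof}
Put $M=2^{L-1}$. A run of the new loop restricts to a run of the old clock. Let $t$ be a tick of the latter and put $\eta=\zeta^2y(t)$. At time $t+1$ we have $(y,u,z,v)=(\eta,\eta,\zeta,1)$. The next $L-1$ updates are performed with $\tau=0$. At time $t+L$, therefore,
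\begin{equation}\label{eq:round}
\begin{gathered}
y=\eta,\qquad u=\eta^M,\qquad z=\zeta^M,\\
v=\prod_{i=0}^{L-2}\frac{1+\eta^{2^i}}2=\frac1M\sum_{i=0}^{M-1}\eta^i.
\end{gathered}
\end{equation}
The guard at that time says that $\eta^M=1$ and $\zeta^M=-1$. The first equation implies that $v=1$ if $\eta=1$, and $v=0$ otherwise. Since $M$ is a power of $2$, the second implies that $\zeta^2$ is a primitive $M$th root of unity.

From one tick to the next, $y$ is multiplied by $\zeta^2$. It thus runs cyclically through all the $M$th roots of unity. So $\tau v$ is eventually equal to $1$ on one residue class modulo $LM$ and to $0$ elsewhere. The same holds for $\tau'$, one step later.

To obtain a run, take a run of the old clock with $t_0=0$. Choose $\zeta$ with $\zeta^M=-1$, and start from $y=u=v=1$, $z=-1$ and $\tau'=0$. The new guard equations hold at time $0$ by this choice, at later ticks by \eqref{eq:round}, and at all other times because $\tau=0$.
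\end{proof}

Applying the proposition $h$ times to the clock of period $2$ gives a clock with $6h+1$ variables and period $L_h$, where
\[
L_0=2,\qquad L_{h+1}=L_h\,2^{L_h-1}\ge2^{L_h}.
\]
Thus $L_h\ge\tow(h+1)$, and $L_h-2\ge\tow(h)$ for $h\ge1$.

\begin{example}\label{ex:long}
The first periods are $2$, $4$, $32$ and $2^{36}$. Add to the $h$th clock the guard equation stating that its distinguished variable is zero. The resulting loop has no run, so it terminates on every complex input. Started just after a tick, it performs $L_h-1$ iterations. For $h=4$ it has $25$ variables and performs $2^{2^{36}+35}-1$ iterations.
\end{example}

A clock allows the guard to recognize integers below its period.

\begin{proposition}\label{prop:integers}
Let $\bm q$ be a sequence of polynomials of degree at most $2$ in $\ZZ[m_1,\dots,m_c]$, and let $h\in\NN$. There is a loop with $6h+2c+2$ variables, among them $m_1,\dots,m_c$, whose invariant set projects onto
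\[
\{m\in\{0,\dots,L_h-2\}^c\mid\bm q(m)=0\}.
\]
Its update has degree at most $4$ and $O(h+c+1)$ terms, and its guard has degree at most $2$.
\end{proposition}

\begin{proof}
Take the $h$th clock, with distinguished variable $\tau$. Add a variable $\kappa$ and, for $1\le i\le c$, variables $m_i$ and $p_i$, with updates
\begin{gather*}
\kappa\gets(1-\tau)(\kappa+1),\qquad m_i\gets m_i,\\
p_i\gets\tau+(1-\tau)\,p_i\,(m_i-\kappa).
\end{gather*}
Add the guard equations $\tau p_i=0$ and $\bm q(m)=0$. After a tick $t$ we have $\kappa=0$ and $p_i=1$, so that
\[
p_i(t+L_h)=m_i(m_i-1)\cdots(m_i-L_h+2).
\]
Hence in every run, $m$ belongs to the stated set. Conversely, for $m$ in that set, a run of the clock with $t_0=0$ extends to a run of the loop by taking $\kappa(0)=p_i(0)=0$.
\end{proof}

We next lower the degrees.

\begin{lemma}\label{lem:quadratic}
Suppose that $\deg F\le4$ and $\deg\gb\le2$. Write each monomial of $F$ as a product of two monomials of degree at most $2$, and let $\mu(x)$ list these factors. Then $F=\widetilde F\circ\mu$ for a quadratic map $\widetilde F$. Consider the loop with guard $e=0$ and update
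\[
(x,X,e)\gets(\widetilde F(X),\,\mu(x),\,\gb(x)).
\]
Its invariant set projects onto $S(F,\gb)$. Started at $(a,\mu(a),0)$, it performs at least as many iterations as the original loop started at $a$.
\end{lemma}

\begin{proof}
In any run we have $x(t+2)=F(x(t))$ and $\gb(x(t))=e(t+1)=0$, so $x(0)\in S(F,\gb)$. Starting from $(a,\mu(a),0)$, we have $x(t)=F^{\lceil t/2\rceil}(a)$ and $e(t+1)=\gb(F^{\lceil t/2\rceil}(a))$. This gives the last claim and the surjectivity of the projection.
\end{proof}

\subsection{Loops with invertible updates}

The clocks above square their variables and overwrite them, and neither operation is invertible. We now replace squaring by the Fibonacci recursion in a group, which can be run backwards. As in Bennett's work on reversible computation~\cite{Ben73}, each computation is undone once its result has been used.

Let $\varphi_0=0$, $\varphi_1=1$ and $\varphi_{i+2}=\varphi_{i+1}+\varphi_i$, and put
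\[
\Lambda_0=2,\qquad\Lambda_{h+1}=2\Lambda_h\,\varphi_{\Lambda_h-1}.
\]
Since $\varphi_{2i-1}\ge2^{i-1}$, induction gives $\Lambda_h\ge2\tow(h)$.

\begin{proposition}\label{prop:reversible}
For every $h\in\NN$ there are a polynomial automorphism $\Phi$ of $\CC^{20h+2}$, a polynomial $\tau$ and a point $a$ such that, for all $t\in\ZZ$,
\[
\tau(\Phi^t(a))=\begin{cases}1&\text{if $\Lambda_h$ divides $t$,}\\0&\text{otherwise.}\end{cases}
\]
Both $\Phi$ and $\tau$ have integer coefficients and can be computed in time elementary in $h$.
\end{proposition}

\begin{proof}
We first construct the following data by induction on $h$:
\begin{itemize}[leftmargin=*]
\item polynomial self-maps $F$ and $G$ of $\CC^{10h+1}$, defined over $\ZZ$ and of degree at most $2h+3$;
\item a sequence $(x(t))_{t\in\ZZ}$ with $F(x(t))=x(t+1)$ and $G(x(t+1))=x(t)$;
\item integer polynomials $\tau$ and $\tau^-$, of degree at most $2h+1$, such that $\tau(x(t))=\tau^-(x(t+1))$ is $1$ if $\Lambda_h\mid t$ and $0$ otherwise.
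\end{itemize}
For $h=0$ take $F=G=1-x$, $x(0)=1$, $\tau=x$ and $\tau^-=1-x$.

Assume that the data are given for $h$, and put $L=\Lambda_h$ and $M=\varphi_{L-1}$. Represent an invertible affine map $\xi\mapsto y\xi+v$ of the line by the triple $(y,\bar y,v)$ with $\bar y=1/y$. Products and inverses are then given by the polynomial formulas
\begin{align*}
(y,\bar y,v)(y',\bar y',v')&=(yy',\,\bar y\bar y',\,v+yv'),\\
(y,\bar y,v)^{-1}&=(\bar y,\,y,\,-\bar yv),
\end{align*}
which we use on all of $\CC^3$.

Add a variable $s$ and three triples $A$, $B$ and $\Theta$. The extended maps $F$ and $G$ act as before on the old variables and leave $\Theta$ unchanged. They send $(s,A,B)$ to the following values, where $\beta=\tau$ for $F$ and $\beta=\tau^-$ for $G$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$(\beta,s)$ & $F$ & $G$\\ \hline
$(0,0)$ & $(0,B,AB)$ & $(0,BA^{-1},A)$\\
$(0,1)$ & $(1,BA^{-1},A)$ & $(1,B,AB)$\\
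$(1,0)$ & $(1,A,B)$ & $(1,A,\Theta^{-1}B)$\\
$(1,1)$ & $(0,A,\Theta B)$ & $(0,A,B)$\\ \hline
\end{tabular}
\end{center}
The four rows are combined into polynomials with the weights $(1-\beta)(1-s)$, $(1-\beta)s$, $\beta(1-s)$ and $\beta s$. The degrees are at most $2h+5$. The table shows that $G$ undoes $F$ whenever the old variables are equal to some $x(t)$, $s\in\{0,1\}$, and the three triples represent affine maps.

Let $\zeta$ be a primitive $M$th root of unity. Let $\Theta$ be multiplication by $\zeta$, let $\gamma_0$ be translation by $1/M$, and put $\gamma_i=\Theta^i\gamma_0$ for $i\in\ZZ$. Applying $(A,B)\mapsto(B,AB)$ a total of $L-1$ times takes $(\mathrm{id},\gamma_i)$ to $(\gamma_i^M,\gamma_i^{\varphi_L})$. So the old sequence extends to a sequence of iterates of the new $F$ with the following values.
\begin{center}
\begin{tabular}{|l|l|}
\hline
time & $(s,A,B)$\\ \hline
$2Li$ & $(0,\gamma_i^M,\gamma_i^{\varphi_L})$\\
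$2Li+1$ & $(1,\gamma_i^M,\gamma_i^{\varphi_L})$\\
$2Li+L$ & $(1,\mathrm{id},\gamma_i)$\\
$2Li+L+1$ & $(0,\mathrm{id},\gamma_{i+1})$\\ \hline
\end{tabular}
\end{center}
If $M\mid i$, then $\gamma_i^M$ is translation by $1$. Otherwise $\gamma_i$ has a fixed point and is conjugate to multiplication by $\zeta^i$, so $\gamma_i^M=\mathrm{id}$. Let $v_A$ be the last coordinate of $A$. Along the sequence, $\tau(1-s)v_A$ is $1$ at the multiples of $2LM=\Lambda_{h+1}$ and $0$ elsewhere. The polynomial $\tau^-s\,v_A$ takes the same values one step later. This completes the induction.

Finally, define $\Phi$ on $\CC^{10h+1}\times\CC^{10h+1}$ by
\[
\Phi(x,z)=(x',z'),\qquad x'=z+F(x),\quad z'=x-G(x').
\]
It has the polynomial inverse given by $x=z'+G(x')$ and $z=x'-F(x)$. It maps $(x(t),0)$ to $(x(t+1),0)$, so we may take $a=(x(0),0)$.
\end{proof}

\section{Deciding termination and invariance}\label{sec:complete}

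We use the Davis--Putnam--Robinson--Matiyasevich theorem with elementary bounds on the unknowns.

\begin{theorem}[\cite{AM76,GD82}]\label{thm:dprm}
For every Turing machine with inputs in $\NN$, there are integers $c,r$ and a finite sequence $\bm q$ in $\ZZ[w,m_1,\dots,m_c]$ such that the following hold for all $w\in\NN$.
\begin{itemize}
\item[$(a)$] If the machine does not accept $w$, then $\bm q(w,m)=0$ has no solution $m\in\NN^c$.
\item[$(b)$] If it accepts $w$ in $T$ steps, then there is a solution in $\NN^c$ whose entries are at most $\exp_r(w+T)$.
\end{itemize}
\end{theorem}

After introducing unknowns for the monomials and increasing $r$, we may assume that $\bm q$ has degree at most $2$. Apply the theorem to a machine that decides a given language in \TOWER. From an input $w$ we can then compute, in elementary time, an integer $h\ge1$ and a system $\bm q_w=\bm q(w,\cdot)$ with this property:
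\begin{enumerate}
\item[$(\ast)$] If $w$ is in the language, then $\bm q_w$ has a zero in $\{0,\dots,\tow(h)\}^c$. Otherwise it has no zero in $\NN^c$.
\end{enumerate}

We can now prove the main result.

\begin{theorem}\label{thm:termination}
Given $F$ and $\gb$ with rational coefficients, each of the following problems is \TOWER-complete:
\begin{itemize}
\item[$(a)$] whether the loop terminates on every input in $\CC^n$;
\item[$(b)$] whether the loop terminates on every input in $\RR^n$;
\item[$(c)$] whether a given polynomial belongs to $I_\infty$.
\end{itemize}
This remains true when $\deg F\le2$ and $\gb$ consists of linear forms.
\end{theorem}

\begin{proof}
Compute $I_\infty$ by Corollary~\ref{cor:time}. Problem $(a)$ asks whether $1\in I_\infty$, so it is a special case of $(c)$, which is an ideal membership test. Problem $(b)$ asks whether $I_\infty$ has no real zero, which is decidable in time elementary in the size of the generators~\cite{BPR06}. All three problems are therefore in \TOWER.

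For hardness, fix a language in \TOWER{} and an input $w$. Apply Proposition~\ref{prop:integers} to $h$ and $\bm q_w$, and then apply Lemma~\ref{lem:quadratic}. Both constructions are explicit, so this produces in elementary time a loop with a quadratic update and a linear guard. By $(\ast)$ and the inequality $L_h-2\ge\tow(h)$, its invariant set is nonempty exactly when $w$ is in the language. Since \TOWER{} is closed under complement, $(a)$ is hard, and hence so is $(c)$.

Now split each complex variable into its real and imaginary parts. This gives a loop on $\RR^{2n}$ with rational coefficients, the same degrees and the same executions. So $(a)$ reduces to $(b)$.
\end{proof}

Proposition~\ref{prop:reversible} describes only one orbit of $\Phi$. To control the others, we use a standard recurrence property of automorphisms.

\begin{lemma}\label{lem:recurrence}
Let $\Psi$ be a polynomial automorphism, $f$ a polynomial and $a$ a point with $f(a)\ne0$. Then $f(\Psi^t(a))\ne0$ for some $t\ge1$.
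\end{lemma}

\begin{proof}
Let $Y$ be the Zariski closure of $\{\Psi^t(a)\mid t\ge1\}$. The closed sets $\Psi^j(Y)$ form a descending chain, so two consecutive ones agree. As $\Psi$ is injective, $\Psi(Y)=Y$. Then $\Psi(a)\in\Psi(Y)$ gives $a\in Y$, and so $f$ does not vanish identically on $Y$.
\end{proof}

\begin{theorem}\label{thm:invertible}
Given $F$, $\gb$ and a polynomial $f$ with rational coefficients, deciding whether $f$ vanishes on $S(F,\gb)\subseteq\CC^n$ is \TOWER-complete. This remains true when $F$ is a polynomial automorphism and $\gb$ consists of linear forms.
\end{theorem}

\begin{proof}
The question is whether $f\in\sqrt{I_\infty}$, so it is in \TOWER{} by Corollary~\ref{cor:time}.

For hardness, let $h$ and $\bm q_w$ satisfy $(\ast)$. Take $c+1$ copies of the automorphism of Proposition~\ref{prop:reversible} on disjoint sets of variables, with polynomials $\tau_0,\dots,\tau_c$. For $1\le i\le c$, add three variables with updates
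\[
m_i\gets m_i,\qquad b_i\gets b_i+\tau_i-\tau_0,\qquad r_i\gets r_i+b_i-\tau_0m_i.
\]
These updates are triangular, so the resulting map $\Psi$ is an automorphism. Let $\gb$ be the guard
\[
\tau_0(\tau_0-1)=0,\quad b_i(b_i-1)=0,\quad\tau_0r_i=0,\quad\bm q_w(m)=0.
\]
We claim that $\tau_0$ vanishes on $S(\Psi,\gb)$ if and only if $w$ is not in the language.

Suppose that some run has $\tau_0(0)\ne0$. By Lemma~\ref{lem:recurrence} there is a least $t\ge1$ with $\tau_0(t)\ne0$. The guard gives $\tau_0(0)=1$ and $r_i(0)=r_i(t)=0$. Summing the updates of $r_i$, we obtain
\[
m_i=b_i(0)+\dots+b_i(t-1)\in\NN.
\]
So $\bm q_w$ has a zero in $\NN^c$, and $w$ is in the language by $(\ast)$.

Conversely, let $w$ be in the language. Then $\bm q_w$ has an integer zero $m$ with $0\le m_i<\Lambda_h$. Start copy $0$ at $a$ and copy $i$ at $\Phi^{m_i}(a)$. Then $\tau_0$ and $\tau_i$ are the indicator functions of the classes of $0$ and $-m_i$ modulo $\Lambda_h$. Put $r_i(0)=0$ and $b_i(0)=\min(m_i,1)$. We have $b_i(t)=1$ when $t$ is congruent to one of the $m_i$ integers $j$ with $-m_i<j\le0$, and $b_i(t)=0$ otherwise. Hence $r_i$ vanishes at all multiples of $\Lambda_h$. This is a run with $\tau_0(0)=1$, which proves the claim.

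To make the guard linear, pass to the automorphism $(x,e)\mapsto(\Psi(x),e+\gb(x))$ with guard $e=0$. Its invariant set is $S(\Psi,\gb)\times\{0\}$.
\end{proof}

\begin{remark}\label{rem:limits}
Two questions are not settled here. First, the inputs used in our lower bounds contain roots of unity of very large order. For checking an invariant from a given \emph{rational} initial value, we therefore obtain only the upper bound. Second, the invertible loops above may have runs in which $\tau_0$ is always zero. So Theorem~\ref{thm:invertible} does not show that termination on all inputs is hard for automorphisms.
\end{remark}

\section{Applications and further results}

\subsection{Truncated invariant ideals}

Consider the loop with update $F$, initial value $a$ and no guard. Let $\mathcal I_d(a)$ be the space of polynomials of degree at most $d$ that vanish on all its states. In~\cite{BMP24} this space is described, for arbitrary $a$, as the kernel of a polynomial matrix evaluated at $a$, whose columns are indexed by monomials. For fixed $a$, candidates for a basis are found there from about $\binom{n+d}{d}$ initial states and are then checked. We can now say how many states are needed in the worst case, and how large such a matrix must be.

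\begin{corollary}\label{cor:truncated}
\leavevmode
\begin{itemize}
\item[$(a)$] Let $D=\max(2,d,\deg F)$. For every $a\in\CC^n$, a polynomial of degree at most $d$ lies in $\mathcal I_d(a)$ as soon as it vanishes at $F^t(a)$ for all $t\le\exp_{n+2}(3n+D)$.
\item[$(b)$] For every $h\ge1$ there are a quadratic map $F$ over $\QQ$ in $O(h)$ variables, a complex point $a$ and a linear form outside $\mathcal I_1(a)$ that vanishes at $F^t(a)$ for all $t<\tow(h)$.
\item[$(c)$] For every $h\ge1$ there is a quadratic map $F$ over $\QQ$ in $n=O(h)$ variables with the following property. Every polynomial matrix $A$ with $\ker A(a)=\mathcal I_1(a)$ for all $a\in\CC^n$ has an entry of degree at least $\tow(h)^{1/n}$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Apply Theorem~\ref{thm:chain} over $\CC$, with the polynomial as guard.

$(b)$ Apply Lemma~\ref{lem:quadratic} to Example~\ref{ex:long}. From a suitable point the resulting loop performs at least $\tow(h)$ iterations and then stops. Take a linear form of its guard that is nonzero when it stops.

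$(c)$ Apply Proposition~\ref{prop:integers} with $c=1$ and $\bm q$ empty, followed by Lemma~\ref{lem:quadratic}. On the resulting invariant set $S$, the coordinate $m_1$ takes exactly $L_h-1$ values. So $S$ has at least $\tow(h)$ irreducible components. A point $a$ lies in $S$ exactly when all the variables $e$ of Lemma~\ref{lem:quadratic} belong to $\mathcal I_1(a)$. This means that the corresponding columns of $A(a)$ are zero. By the B\'ezout inequality~\cite{Hei83}, polynomials of degree at most $\delta$ cut out a variety in $\CC^n$ with at most $\delta^n$ components. The bound follows.
\end{proof}

\begin{remark}
On the loop in the proof of $(b)$, the varieties $\V(I_m)$ decrease strictly for at least $\tow(h)$ steps. So, for quadratic maps and linear guards, the stopping criteria of~\cite{BMP24} and of~\cite{MOS04} both need a number of rounds that is a tower of height $\Theta(n)$ in the worst case.
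\end{remark}

\subsection{Algebraic difference equations}

A run of a loop is a solution, in complex sequences, of the system
\[
x(t+1)=F(x(t)),\qquad\gb(x(t))=0\qquad(t\in\NN).
\]
The effective Nullstellensatz of~\cite{OPS20} bounds the number of values of $t$ needed to refute an inconsistent system of difference equations. That bound is a tower whose height grows with the dimension. It cannot be replaced by an elementary one.

\begin{corollary}\label{cor:difference}
For every $h\ge1$ there is a system of $O(h)$ first-order difference equations over $\QQ$, of degree at most $2$ and in $O(h)$ unknowns, that has no solution in complex sequences, although its equations for $t<\tow(h)$ have a common solution. Deciding whether a system of first-order difference equations of degree at most $2$ over $\QQ$ has a solution in complex sequences is \TOWER-hard.
\end{corollary}

\begin{proof}
For the first statement, use the loop in the proof of Corollary~\ref{cor:truncated}$(b)$. The second follows from Theorem~\ref{thm:termination}$(a)$.
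\end{proof}

\end{document}
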